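# Sharp Limits on the Sampling Reduction of Integral-Type Event-Triggered Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integral-type event-triggered model predictive control (MPC) samples the state when the integrated prediction error reaches a set level. This paper determines how many samples it can save over the conventional threshold rule, when both loops face the same bounded disturbance and guarantee the same error bound. For nonexpansive Lipschitz plants, the saving is at most a factor of two, which an integrator attains. For linear nonexpansive plants, there is no saving under the level design and dwell-time condition of Sun, Chen and Shi.

As the horizon $T$ grows with the levels fixed, the best saving over Lipschitz plants with one-sided Lipschitz constant $\mu>0$ is asymptotic to $2\mu T/\ln T$. For a given linear plant, it is bounded, asymptotic to an explicit multiple of $T^{2q/(2q+1)}$, or asymptotic to $2\lambda T/\ln T$, according as the free motion is bounded, grows like $t^q$, or grows at exponential rate $\lambda$. The same laws hold in the small-disturbance limit for smooth nonlinear plants under MPC started at the equilibrium. Conversely, every Lipschitz plant has a disturbance under which the integral rule uses order $T$ times more samples.

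## I. Introduction

An event-triggered mechanism (ETM) is meant to reduce the number of samples taken over a long run. Its analysis usually gives only a lower bound on one inter-execution time. Two mechanisms are hard to compare over a long run because, after the first event, their loops have different states, predictions and sampling instants. Girard [3, Proposition 2 and Remark 1] proves that a dynamic ETM fires no earlier than a static one from a common state, and points out that the argument cannot be iterated.

This difficulty arises in event-triggered MPC (ET-MPC). The conventional scheme of Li and Shi [2] samples when the prediction error reaches a threshold. Sun, Chen and Shi [1] instead sample when the integral of the error reaches a level, in order to lower the average sampling frequency. They give a minimum inter-execution time $\tau$ and conditions for feasibility and stability. Their evidence for the saving is a simulation, with average sampling frequencies of 6.38 and 6.66. The inter-execution bounds alone allow any saving factor between $\tau/T$ and $T/\tau$.

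The closest other work falls into two groups. **(1) Integral criteria.** Miśkowicz [4] estimates the mean sampling rate of an integral criterion for a given signal at fine resolution. Related criteria have been used in estimation [5], nonlinear control [6] and MPC of manipulators [7]. **(2) Long-run sampling rates.** Gleizer, Madnani and Mazo [8] show that sampling before a deadline can reduce the long-run rate, and compute near-optimal strategies for undisturbed linear systems. The savings constructed below are instances of this early-triggering effect. Antunes and Hespanha [9] prove a limitation of event triggering relative to periodic $H_\infty$ control. To our knowledge, no nontrivial bound was known on the ratio of the sample counts of the schemes in [1] and [2].

This paper makes three contributions.

1. For nonexpansive nonlinear plants, the integral-type loop takes at least half as many samples as the conventional loop, at every time. The constant is sharp. For linear nonexpansive plants under the design of [1], it never takes fewer samples.
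2. For fixed levels and long horizons, the largest saving is found with its leading constant, both over a Lipschitz class and for each unstable linear plant. The result extends to each smooth nonlinear plant under the MPC of [1], started at the equilibrium with small disturbances.
3. In this regime the saving is always $o(T)$, whereas a loss of order $T$ is possible on every Lipschitz plant.

Section II formulates the problem and Section III describes the two schemes. Section IV contains the main results. Section V gives an example, and Section VI concludes.

**Notations:** A matrix $P\succ0$ is fixed. We write $\langle x,y\rangle=x^\top Py$, and $\|\cdot\|$ denotes the associated vector norm and its induced matrix norm. The relation $F\sim G$ means $F/G\to1$. Differential relations hold almost everywhere.

## II. Problem Formulation

The plant is
$$\dot x=f(x,u)+\omega,\qquad u\in\mathcal U,\qquad \|\omega(t)\|\le\rho, \tag{1}$$
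where $\mathcal U$ is compact and contains the origin, $\omega$ is measurable, and $\rho>0$. The map $f$ is continuous. For constants $0\le\mu\le L$ and all $x,y$ and $u\in\mathcal U$, it satisfies
$$\|f(x,u)-f(y,u)\|\le L\|x-y\|,\qquad \langle x-y,f(x,u)-f(y,u)\rangle\le\mu\|x-y\|^2. \tag{2}$$
The plant is *nonexpansive* if $\mu=0$, and *linear* if $f(x,u)=Ax+Bu$.

In [1] the disturbance is bounded in the Euclidean norm, and the analysis uses the resulting $P$-norm bound, which is our $\rho$. Our upper bounds therefore cover that disturbance set. Our constructions use the $P$-norm ball, which is the same set when $P$ is a multiple of the identity.

A *controller* maps each sampled state to a measurable input $[0,T]\to\mathcal U$. That input is applied until the next sample. The prediction $\hat x$ solves $\dot{\hat x}=f(\hat x,u)$ from the sampled state. The problem is to compare the sample counts of two loops that differ only in their ETM.

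## III. Integral-Type and Conventional Event-Triggered MPC

### A. Optimization Problem

Let $\ell(x,u)=x^\top Qx+u^\top Ru$. The controller of [1] solves
$$\min_{u(\cdot)\in\mathcal U}\ \int_0^T\ell(\hat x,u)\,ds+\|\hat x(T)\|^2
\quad\text{s.t.}\quad \|\hat x(s)\|\le\Big(M-\frac{(M-1)s}{T}\Big)\alpha r_f,\quad s\in[0,T], \tag{3}$$
where $M\ge1$, $\alpha\in(0,1)$ and $r_f>0$. At infeasible states, define the controller arbitrarily. Only Section IV-D uses this particular controller and the following assumption.

**Assumption 1.** The map $f$ is continuously differentiable, $f(0,0)=0$, and $Q,R\succ0$. There is a gain $K$ such that $Kx\in\mathcal U$ and $2\langle x,f(x,Kx)\rangle\le-\ell(x,Kx)$ for $\|x\|\le r_f$. Problem (3) has a minimizer whenever it is feasible.

These are the usual terminal ingredients [10].

### B. Event-Triggered Mechanisms

Both loops sample at time zero. They share the plant, controller, initial state and disturbance. Let $p$ and $e$ be the errors $x-\hat x$ in the conventional and integral-type loops, respectively. Their sampling instants are
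$$s_{j+1}=\min\big\{s_j+T,\ \inf\{t>s_j:\|p(t)\|=\sigma\}\big\}, \tag{4}$$
$$t_{k+1}=\min\Big\{t_k+T,\ \inf\Big\{t>t_k:\int_{t_k}^t\|e(s)\|\,ds=\delta\Big\}\Big\}. \tag{5}$$
Each error is reset to zero at its own samples. At the right endpoint of a sampling interval, we use its value before the reset.

Put $g_C(t,y)=f(\hat x_C+y,u_C)-f(\hat x_C,u_C)$ for the conventional loop, and define $g_I$ likewise. Between samples,
$$\dot p=g_C(t,p)+\omega,\qquad \dot e=g_I(t,e)+\omega. \tag{6}$$

Either rule can be made to sample less by raising its level, so the levels must be matched. Define
$$\Phi(r)=\int_0^r\frac{y\,dy}{\rho+Ly},\qquad \tau_0=\frac\delta\sigma,\qquad c=\frac{\rho\delta}{\sigma^2}. \tag{7}$$
The next assumption is in force throughout.

**Assumption 2.** The levels satisfy $0<\delta\le\Phi(\sigma)$, and $T\ge\tau_0$.

**Lemma 1.** *Between samples of the integral-type loop,*
$$\Big|\frac{d}{dt}\Phi(\|e\|)\Big|\le\|e\|. \tag{8}$$
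*Moreover, $\|e\|\le\sigma$, $t_1\le s_1$, and all inter-execution times in both loops are at least $\tau_0$.*

*Proof:* Inequality (8) follows from $\|\dot e\|\le\rho+L\|e\|$. Integration gives $\Phi(\|e(t)\|)\le\int_{t_k}^t\|e\|\le\Phi(\sigma)$. Thus $\|e\|\le\sigma$, strictly so before $t_{k+1}$. The loops coincide until the first event, so $t_1\le s_1$.

The integral needs time at least $\delta/\sigma$ to reach $\delta$. The norm $\|p\|$ needs time at least $\sigma/(\rho+L\sigma)\ge\Phi(\sigma)/\sigma\ge\tau_0$ to reach $\sigma$. ∎

**Remark 1.** Assumption 2 says exactly that (5) guarantees the error bound $\sigma$ for all $L$-Lipschitz plants and all horizons. Indeed, for the scalar plant $f=Lx+u$ with $\omega\equiv\rho$ and a long horizon, the error reaches $\Phi^{-1}(\delta)$.

For a prescribed dwell time $\tau$, written $\beta T$ in [1], the Gronwall estimate used in [1], [2] gives the levels
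$$\sigma=\rho\tau e^{L\tau},\qquad \delta=\int_0^\tau\rho te^{Lt}\,dt. \tag{9}$$
These satisfy Assumption 2 when $T\ge\tau$. To see this, note that $y=\rho te^{Lt}$ obeys $\dot y\ge\rho+Ly$, and hence $\frac{d}{dt}\Phi(y)\ge y$.

### C. The Two Closed Loops

Let $N_C(t)$ and $N_I(t)$ count the instants $s_j$ and $t_k$ in $(0,t]$. For a given plant, controller and initial state, the *saving factor* is
$$\mathcal S(T)=\sup_{\|\omega\|\le\rho}\ \limsup_{t\to\infty}\frac{N_C(t)}{N_I(t)}. \tag{10}$$
Limits as $T\to\infty$ keep $L,\rho,\sigma,\delta$ fixed. Under (9), this means that $\tau$ is fixed.

Call $[s_j,s_{j+1}]$ a *gap* if it lies in some $[t_k,t_{k+1})$. Its *area* is $\int_{s_j}^{s_{j+1}}\|e\|$. A gap is shorter than $T$, so $\|p\|$ runs from $0$ to $\sigma$ on it. The gaps in one interval $[t_k,t_{k+1})$ have total area strictly less than $\delta$.

On a gap, the disturbance cancels from $d=e-p$:
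$$\dot d=[g_C(t,e)-g_C(t,p)]+[g_I(t,e)-g_C(t,e)]. \tag{11}$$
By (2),
$$\frac{d}{dt}\|d\|\le\mu\|d\|+\gamma\|e\|, \tag{12}$$
with $\gamma=2L$ in general and $\gamma=0$ for linear plants. This holds however far apart the states and inputs of the two loops are.

## IV. Main Results

### A. Nonexpansive Plants

On a nonexpansive plant, each gap uses a definite share of the level $\delta$.

**Lemma 2.** *If $\mu=0$, every gap has area at least $\Phi(\sigma)/2$. If the plant is also linear, the area is at least $\sigma^2/(4\rho)$.*

*Proof:* Let $\Psi(r)=\int_0^r y/(\rho+\gamma y)\,dy$ for $r\ge0$, and $\Psi(r)=0$ for $r<0$. Convexity gives $\Psi(r)\le r\Psi'(r)$, so $\rho\Psi'(r)+\gamma\Psi(r)\le r$ for $r\ge0$.

*Step 1: A comparison.* Suppose that absolutely continuous functions $y$ and $J\ge0$ start at zero and satisfy $\dot y\le\rho$ and $\dot J\ge y-\gamma J$. Wherever $J<\Psi(y)$, we have $y>0$ and
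$$\frac{d}{dt}\Psi(y)\le\rho\Psi'(y)\le y-\gamma\Psi(y)\le\dot J.$$
Hence $\Psi(y)-J$ cannot become positive, and $J\ge\Psi(y)$ throughout.

*Step 2: Splitting the gap.* On a gap $[s,s']$, we have $\frac{d}{dt}\|p\|\le\rho$. Choose $t^*$ with $\|p(t^*)\|=\|d(t^*)\|$. If there is no such time, then $\|p\|<\|d\|$ throughout, and we take $t^*=s'$. Put $r=\|p(t^*)\|$.

For $t>t^*$, let $y=\|p(t)\|-r$ and $J=\int_{t^*}^t\|e\|$. By (12),
$$\dot J=\|e\|\ge\|p\|-\|d\|\ge y-\gamma J.$$
By Step 1, the area to the right of $t^*$ is at least $\Psi(\sigma-r)$.

For $t<t^*$, let $y=r-\|p(t)\|$ and $J=\int_t^{t^*}\|e\|$. Now (12) gives $\|d(t)\|\ge r-\gamma J$, so $\|e\|\ge\|d\|-\|p\|\ge y-\gamma J$. Step 1 in reversed time shows that the area to the left is at least $\Psi(r)$.

By convexity, the total is at least $2\Psi(\sigma/2)$. This equals $\Phi(\sigma)/2$ for $\gamma=2L$ and $\sigma^2/(4\rho)$ for $\gamma=0$. ∎

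**Theorem 1 (Factor two).** *For a nonexpansive plant and any controller, initial state and disturbance,*
$$N_C(t)\le2N_I(t)\qquad\text{for all }t\ge0.$$
*The ratio two is attained in the long run by the scalar integrator, with $L=0$, $\delta=\Phi(\sigma)$ and $T\ge2\sigma/\rho$. If the plant is linear and nonexpansive and $4c\le1$, then $N_C(t)\le N_I(t)$ for all $t$.*

*Proof:* By Lemma 2, two gaps have total area at least $\delta$. Thus each $[t_k,t_{k+1})$ contains at most two conventional samples. In the linear case with $4c\le1$, a single gap has area at least $\delta$, so there is at most one sample. By Lemma 1 there is none in $(0,t_1)$. Summation proves both inequalities.

For $f(x,u)=u$, choose units with $\rho=\sigma=1$, so that $\delta=1/2$. Each error is the increment of $W(t)=\int_0^t\omega$ since that loop's last sample. Let $W$ rise to $1/2$ at unit speed and stay there until time $5/4$. Then let it rise to $1$ and move back and forth between $1$ and $0$, always at unit speed.

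The conventional loop samples at each turning point, once per unit time. The integral-type loop first samples at $5/4$, where $W=1/2$. The integral of $|W-1/2|$ over one period is $1/2$, so it then samples once every two time units. ∎

**Remark 2.** The analysis in [1] requires $L\tau>1$. Under (9), this gives $L\sigma/\rho>\mathrm e$, and therefore
$$c\le\int_0^1\frac{y\,dy}{1+(L\sigma/\rho)y}\le\int_0^1\frac{y\,dy}{1+2y}=\frac{2-\ln3}{4}<\frac14.$$
With these levels, the integral-type ETM never saves a sample on a linear nonexpansive plant. The nonlinear plant simulated in [1] lies outside this class.

### B. General Lipschitz Plants

If the plant amplifies errors, a gap can have very small area, but only if it is long. The next lemma quantifies this trade-off.

**Lemma 3.** *Let $G>0$ be continuous and nondecreasing on $[0,\infty)$, with $G^{-2}$ convex. Suppose that every gap $[s,s']$ satisfies*
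$$\|d(s')\|\le G(s'-s)\Big(\|d(s)\|+2L\int_s^{s'}\|e\|\Big). \tag{13}$$
*For $\varepsilon>0$, define $H$ by $HG(H)^2=T/((1+\varepsilon)c)$. Then*
$$N_C(t)\le\Big(\frac TH+C_\varepsilon\Big)N_I(t)\qquad\text{for all }t\ge0,$$
*where $C_\varepsilon$ depends only on $\varepsilon$, $L$, $\sigma/\rho$ and $\delta/\rho$.*

*Proof:* Dividing errors and levels by $\rho$, we may take $\rho=1$. Suppose that $[t_k,t_{k+1})$ contains $m$ conventional samples, relabelled $s_1,\dots,s_m$. Put $a_j=\|e(s_j)\|$. Let $h_j$ and $I_j$ be the length and area of $[s_j,s_{j+1}]$.

Fix $\eta>0$. Call a gap *light* if $I_j\le\eta$, and *good* if it and the preceding gap are both light. At most $\delta/\eta$ gaps are not light. The number $m'$ of good gaps is therefore at least $m-2-2\delta/\eta$. Below, $o(1)$ refers to $\eta\to0$ and depends only on $L,\sigma,\delta$.

*Step 1: Endpoint errors.* Each gap contains a point where $\|e\|\le I_j/\tau_0$. Integrate (8) from that point to both endpoints. Since $\Phi(r)\le r^2/2$, a light gap satisfies
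$$\Phi(a_j)+\Phi(a_{j+1})\le I_j+2\Phi(I_j/\tau_0)\le(1+\eta/\tau_0^2)I_j.$$
Thus $a_j,a_{j+1}=o(1)$. As $\Phi(r)\sim r^2/2$ at zero, we get $a_j^2+a_{j+1}^2\le(2+o(1))I_j$. The left endpoint of a good gap belongs to two light gaps, so
$$\sum_{j\ \rm good}a_j^2\le(1+o(1))\delta.$$

*Step 2: Gap lengths.* On gap $j$, we have $\|d(s_j)\|=a_j$ and $\|d(s_{j+1})\|\ge\sigma-a_{j+1}$. For good $j$, (13) gives
$$\frac{\sigma-o(1)}{G(h_j)}\le a_j+2LI_j.$$
Also $\sum_{\rm good}I_j^2\le\eta\delta$. By Minkowski's inequality, we can fix $\eta$ so small that
$$\sum_{j\ \rm good}G(h_j)^{-2}\le(1+\varepsilon)\frac{\delta}{\sigma^2}=(1+\varepsilon)c.$$
If $m'>0$, Jensen's inequality and $\sum h_j\le T$ bound the left side below by $m'G(T/m')^{-2}$. Hence $T/m'\ge H$.

In all cases, $m\le T/H+2+2\delta/\eta$. Summing over $k$ and using $t_1\le s_1$ completes the proof. ∎

The matching construction makes the conventional loop sample at the tops of small pulses. The plant amplifies the sampled offset until it triggers the next event, again at the top of a pulse. The integral-type loop samples where the offset is zero and accumulates only the pulse areas.

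Write $G_A(h)=\max_{0\le t\le h}\|e^{At}\|$.

**Lemma 4.** *Let the plant be linear with $G_A$ unbounded. Fix $\varepsilon>0$ and define $H$ by $HG_A(H)^2=(1+\varepsilon)T/c$. For all large $T$, some periodic admissible disturbance gives*
$$\lim_{t\to\infty}\frac{N_C(t)}{N_I(t)}=m:=\lfloor T/H\rfloor.$$

*Proof:* As $T\to\infty$, the numbers $H$, $G_A(H)$ and $m$ tend to infinity. Note that $0<\|A\|\le L$.

*Step 1: Pulse height and spacing.* Choose a unit vector $v$ with $\max_{0\le t\le H}\|e^{At}v\|=G_A(H)$. For $\varsigma=\pm1$, put $\psi_\varsigma(t)=\|e^{At}v-\varsigma v\|$, and let $\psi=\max(\psi_1,\psi_{-1})$. By Sard's theorem, choose $a$ with
$$\frac{\sigma}{G_A(H)}\le a\le(1+\varepsilon)^{1/4}\frac{\sigma}{G_A(H)}$$
such that $(\sigma/a)^2$ is a regular value of both $\psi_1^2$ and $\psi_{-1}^2$.

For large $T$, $a\psi(0)=2a<\sigma$. The parallelogram law gives $\psi(t)^2\ge\|e^{At}v\|^2+1$. Hence $a\psi$ first reaches $\sigma$ at some time $h<H$. Fix a sign $\varsigma$ with $a\psi_\varsigma(h)=\sigma$. Then $\psi_\varsigma'(h)>0$. Also $h\to\infty$, because $a(e^{Lh}+1)\ge\sigma$ and $a\to0$.

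*Step 2: The disturbance.* The choices above give
$$\frac{(1-o(1))\rho\delta}{1+\varepsilon}\le ma^2\le\frac{\rho\delta}{\sqrt{1+\varepsilon}}.$$
For large $T$, the equation
$$\frac{a^2}{\rho-La}+2ab=\frac\delta m$$
therefore defines $b>0$ with $b=O(a)$. Let $\chi$ be the even trapezoid that equals $a$ on $[-b,b]$ and falls to zero with slope $\rho-La$. Its area is $\delta/m$, and its support is $[-b_1,b_1]$ with $b_1=O(a)$.

With centres $\xi_j=jh$, set
$$z(t)=\sum_{j\ge0}\varsigma^j\chi(t-\xi_j)v,\qquad \omega=\dot z-Az. \tag{14}$$
The pulses are disjoint, $\omega$ has period $2h$ on $t\ge0$, and $\|\omega\|\le\rho$. In either loop, the error following a sample at time $s$ is
$$z(t)-e^{A(t-s)}z(s). \tag{15}$$

*Step 3: The conventional loop.* Suppose that $s_j=jh$, which holds for $j=0$. The signal $z$ always lies on the segment from $-av$ to $av$. By (15) and convexity of the norm, $\|p(s_j+t)\|\le a\psi(t)<\sigma$ for $0\le t<h$. At $t=h$, the norm equals $a\psi_\varsigma(h)=\sigma$. Hence $s_j=jh$ for all $j$.

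*Step 4: The integral-type loop.* On $[b_1,h-b_1]$ the disturbance vanishes, so $\frac{d}{dt}\|p\|\le L\|p\|$. On all of $[0,h]$, we have $\|\dot p\|\le\rho+L\sigma$. Since $\delta\le\Phi(\sigma)<\sigma/L$, for large $T$ we obtain
$$\int_0^{b_1}\|p\|\le\sigma b_1<\delta<\frac{\sigma-2(\rho+L\sigma)b_1}{L}\le\int_{b_1}^{h-b_1}\|p\|. \tag{16}$$
As $e=p$ before $t_1$, it follows that $b_1<t_1<h-b_1$. Thus $z(t_1)=0$, and $e=z$ after this sample.

The integral next reaches $\delta$ at the end of pulse $m$, where $z=0$ again. Since $mh<T$, the horizon does not expire earlier. By induction, $t_{k+1}=kmh+b_1$ for $k\ge1$, which proves the claim. ∎

**Theorem 2 (Largest saving over the class).** *Fix $0<\mu\le L$. Let $\mathcal S^*(T)$ be the supremum of $\mathcal S(T)$ over all dimensions, plants satisfying (2), controllers and initial states. With $X=2\mu T/c$,*
$$\mathcal S^*(T)=\frac{2\mu T}{\ln X-\ln\ln X+o(1)}\qquad(T\to\infty).$$
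*The saving factor of the scalar plant $f(x,u)=\mu x+u$ has the same expansion.*

*Proof:* By (12) and Gronwall's inequality, (13) holds with $G(h)=e^{\mu h}$. For the scalar plant, $G_A$ is this same function. Lemmas 3 and 4 bound both saving factors between $T/H_+-1$ and $T/H_-+C_\varepsilon$, where
$$2\mu H_\pm e^{2\mu H_\pm}=(1+\varepsilon)^{\pm1}X.$$
Taking logarithms gives $2\mu H_\pm=\ln X-\ln\ln X\pm\ln(1+\varepsilon)+o(1)$. Since $H_\pm^2/T\to0$, the two bounds have the form $T/(H_\pm+o(1))$. Finally, let $\varepsilon\to0$. ∎

### C. Individual Linear Plants

For a linear plant, the errors do not depend on the controller or the initial state. Let $\lambda$ be the largest real part of an eigenvalue of $A$.

**Theorem 3 (Spectral classification).** *For a linear plant, exactly one of the following cases occurs as $T\to\infty$.*

1. *If $e^{At}$ is bounded on $t\ge0$, then $\mathcal S(T)=O(1)$.*
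2. *If $\lambda=0$ and the largest Jordan block on the imaginary axis has size $q+1\ge2$, then*
$$\mathcal S(T)\sim(c\kappa^2)^{1/(2q+1)}\,T^{2q/(2q+1)},\qquad \kappa=\limsup_{t\to\infty}t^{-q}\|e^{At}\|.$$
3. *If $\lambda>0$, then $\mathcal S(T)\sim2\lambda T/\ln T$.*

*Proof:* In case 3, $\ln G_A(h)\sim\lambda h$. In case 2, the Jordan form gives $e^{At}=t^q(Z(t)+o(1))$, where $Z$ is a nonzero matrix trigonometric polynomial. As $Z$ is almost periodic, $\kappa=\sup\|Z\|\in(0,\infty)$, and for each $\varepsilon>0$ every sufficiently long interval contains a point with $\|Z\|>\kappa-\varepsilon$. Thus $G_A(h)\sim\kappa h^q$. Lemma 4, with $\varepsilon\to0$, now gives both lower bounds.

For the upper bounds, $\dot d=Ad$ on a gap, so (13) holds for every $G\ge G_A$. In the three cases take, respectively,
$$G(h)=C,\qquad G(h)=(\kappa+\varepsilon)(h+C)^q,\qquad G(h)=Ce^{(\lambda+\varepsilon)h}, \tag{17}$$
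with $C$ large enough that $G\ge G_A$. Each $G^{-2}$ is convex. In Lemma 3, the first choice makes $T/H$ constant. The other two give
$$H\sim\Big(\frac{T}{(1+\varepsilon)c(\kappa+\varepsilon)^2}\Big)^{1/(2q+1)}
\quad\text{and}\quad H\sim\frac{\ln T}{2(\lambda+\varepsilon)}.$$
Letting $\varepsilon\to0$ completes the proof. ∎

**Remark 3.** A single integrator permits a saving of at most two, while a double integrator permits order $T^{2/3}$. For exponentially unstable plants, the leading term does not depend on $\sigma$ or $\delta$. No fixed retuning of the levels within Assumption 2 can improve it.

### D. Nonlinear Plants under MPC

For fixed $\tau$, the feasibility condition of [1] restricts the disturbance bound to $O(e^{-LT})$. Small disturbances are thus the relevant regime for long horizons.

Replace $(\rho,\sigma,\delta)$ by $(\theta\rho,\theta\sigma,\theta\delta)$. This preserves Assumption 2, $c$ and $\tau_0$. Let $\mathcal S_\theta(T)$ be the saving factor under controller (3) from $x(0)=0$. Put $A=\partial_xf(0,0)$ and
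$$\nu(t)=\max_{i\in\{C,I\}}\ \max_{\|y\|\le\theta\sigma}\|\partial_xf(\hat x_i(t)+y,u_i(t))-A\|.$$
The next lemma follows the standard argument for the inherent robustness of MPC; compare [11].

**Lemma 5.** *Let Assumption 1 hold and fix $T$. For small $\theta$, problem (3) is feasible at every sample of both loops, for all admissible disturbances. Moreover,*
$$\sup_\omega\ \sup_{t\ge0}\int_t^{t+T}\nu(s)\,ds\to0\qquad(\theta\to0). \tag{18}$$

*Proof:* Constants here may depend on $T$ but not on $\theta$. We have $\|f(x,u)\|\le L\|x\|+C|u|$ for $u\in\mathcal U$. The supremum of $\|\hat x\|$ on an interval is at most its mean plus $\int\|\dot{\hat x}\|$. By the Cauchy–Schwarz inequality, there is $C_1>1$ such that
$$\sup_{\mathcal I}\|\hat x\|^2\le C_1\int_{\mathcal I}\ell(\hat x,u) \tag{19}$$
for every nominal trajectory and every interval $\mathcal I$ with length in $[\tau_0,T]$. In particular, every input with sufficiently small cost is feasible for (3).

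Let $x_k$ and $V_k$ be the sampled states and optimal costs in either loop. If $V_k$ is small, then $\|x_k\|\le\alpha r_f$. The feedback $K$ is then feasible, and $V_k\le\|x_k\|^2$.

Shift the optimal input to the next sample and append the input generated by $K$. From the predicted state, Assumption 1 and (19) bound its cost by
$$V_k-\|x_k\|^2/C_1\le(1-1/C_1)V_k.$$
Applying the same input from the true state moves the trajectory by at most $\theta\sigma e^{LT}$. The square root of the cost is a seminorm of the state and input trajectories. The resulting cost $\tilde V$ therefore satisfies
$$\sqrt{\tilde V}\le\sqrt{1-1/C_1}\,\sqrt{V_k}+C_2\theta.$$
Put $C_3=C_2/(1-\sqrt{1-1/C_1})$. For small $\theta$, induction from $V_0=0$ shows that this candidate is always feasible and that $\sqrt{V_k}\le C_3\theta$.

Hence $\hat x=O(\theta)$ uniformly. A window of length $T$ meets at most $T/\tau_0+2$ sampling intervals, so $\int_t^{t+T}|u|^2=O(\theta^2)$. Now (18) follows from Chebyshev's inequality, the continuity of $\partial_xf$, and $\nu\le2L$. ∎

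**Theorem 4 (Nonlinear MPC).** *Under Assumption 1, both $\liminf_{\theta\downarrow0}\mathcal S_\theta(T)$ and $\limsup_{\theta\downarrow0}\mathcal S_\theta(T)$ obey the conclusions of Theorem 3, with $A=\partial_xf(0,0)$.*

*Proof:* *Step 1: Upper bounds.* Fix $T$ and $\varepsilon$. The first bracket in (11) equals $A(t)d$ for a matrix with $\|A(t)-A\|\le\nu(t)$. By (18) and Gronwall's inequality, for small $\theta$ its transition matrix over any time $h\le T$ has norm at most $(1+\varepsilon)G_A(h)$.

The second bracket has norm at most $2L\|e\|$. Thus (13) holds with the functions (17) multiplied by $1+\varepsilon$. The constant in Lemma 3 is independent of $\theta$, so the upper bounds follow as in Theorem 3.

*Step 2: The disturbance.* In cases 2 and 3, fix a large $T$ and the data of Lemma 4. Since $\psi_\varsigma'(h)>0$, choose $0<b'<\min(b,H-h)$ with $a\psi_\varsigma(h+b')>\sigma$.

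Define $z$ as in (14), with $\theta\chi$ in place of $\chi$ and centres $\xi_0=0$, $\xi_{j+1}=s_j+h$. Each new centre is determined before its pulse begins. Use
$$\omega=\dot z-Az\quad\text{before }t_1,\qquad \omega=\dot z-g_I(t,z)\quad\text{afterwards}.$$
This recursion defines a single signal, applied to both loops, with $\|\omega\|\le\theta\rho$.

*Step 3: The conventional loop.* By (6), $\dot p=Ap+\dot z-Az+\zeta$, where $\|\zeta\|\le\theta(\sigma+a)\nu$. By (18), uniformly in $j$,
$$p(t)=z(t)-e^{A(t-s_j)}z(s_j)+o(\theta),\qquad t\in[s_j,s_{j+1}].$$
Suppose that $|s_j-\xi_j|\le b'$. The sample then lies on a plateau, so $z(s_j)=\theta\varsigma^jav$ exactly.

Since $\max_{[0,h-b']}a\psi<\sigma$, for small $\theta$ there is no event before $s_j+h-b'$. Since $a\psi_\varsigma(h+b')>\sigma$, there is one by $s_j+h+b'$. Thus $|s_{j+1}-\xi_{j+1}|\le b'$. By induction, the pulses are disjoint and the loop samples exactly once per pulse.

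*Step 4: The integral-type loop.* Before the first event, $e/\theta$ converges uniformly to the error in Lemma 4. The strict inequalities in (16) give $z(t_1)=0$ for small $\theta$. Uniqueness in (6) then gives $e=z$.

The loop therefore samples at the end of every $m$th pulse. The horizon does not expire earlier, because $m(h+b')<T$. Hence $\mathcal S_\theta(T)\ge m$ for all small $\theta$, which is the bound of Lemma 4. ∎

### E. The Possible Loss

The saving is always sublinear in $T$. The loss can be linear.

**Theorem 5 (Linear loss).** *Let $b_0=\min\{\sigma/\rho,1/(2L)\}$, with $1/0=\infty$, and let $T\ge2b_0$. For every plant satisfying (2), controller and initial state, some admissible disturbance gives*
$$s_j=jT,\qquad t_{k+1}-t_k\le2b_0+\frac{40\delta}{\rho b_0}\qquad\text{for all }j,k.$$

*Proof:* Choose $b\in[b_0/2,b_0]$ with $T/(2b)$ an integer, and a unit vector $v$. Let $z$ start at zero and move back and forth between $0$ and $(\rho b/2)v$ at speed $\rho/2$. Set $\omega=\dot z-g_C(t,z)$. Then $\|g_C(t,z)\|\le\rho/4$, so $\omega$ is admissible. Since $\|z\|\le\sigma/2$ and $z(jT)=0$, we have $p=z$ and $s_j=jT$.

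Consider a ramp of $z$, of duration $b$, inside some $[t_k,t_{k+1}]$. Let $I$ be the integral of $\|e\|$ over it. On the ramp, $\langle v,\omega\rangle$ has constant sign and modulus at least $\rho/4$. For $t$ in its first half, (6) gives
$$\|e(t)\|+\|e(t+b/2)\|\ge\rho b/8-LI.$$
Integrating over that half gives $I\ge(b/2)(\rho b/8-LI)$, and so $I\ge\rho b^2/20$. Thus $[t_k,t_{k+1}]$ contains at most $20\delta/(\rho b^2)$ complete ramps. Its length is at most $2b+20\delta/(\rho b)$. ∎

## V. Numerical Example

Large savings already occur at finite horizons. Take $\dot x=x+u+\omega$ with $P=L=1$, $\tau=1.2$ and $T=30$. In units of $\rho$, the levels (9) are $\sigma\approx3.984$ and $\delta\approx1.664$.

Let $z$ consist of triangular pulses of alternating sign, centred at the multiples of $h=2.5$, with slope $2/3$ and height $a=\sigma/(e^h+1)\approx0.3022$. Then $\omega=\dot z-z$ satisfies $|\omega|\le2/3+a<1$. By (15), the conventional loop samples every $2.5$ time units.

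The first integral-type sample solves $a(e^{t_1}-1)-\tfrac34a^2=\delta$. This gives $t_1\approx1.907$, which lies between the first two pulses. Twelve pulses have total area $18a^2\approx1.644<\delta$. From $t_1$ on, this loop therefore samples only when the horizon expires, and the ratio of sample counts tends to exactly 12. The expression in Theorem 2, without its $o(1)$ term, is about 13.3.

The counts do not change when $\rho$, the levels and the disturbance are scaled together. The design conditions of [1] can thus be met by taking $\alpha$ close to one, $M$ large and $\rho$ small.

## VI. Conclusion and Future Work

At a common guaranteed error bound, the saving of integral-type triggering is governed by how the plant amplifies errors. It is at most two for nonexpansive plants. For unstable linear plants with fixed levels, it grows with the horizon at the sharp rates of Theorem 3. These rates carry over to smooth nonlinear plants under MPC started at the equilibrium, with the small-disturbance limit taken first.

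The extremal disturbances are tuned to the triggers, so the results give the largest possible saving, not a typical one. It remains open to find the exact saving at each finite horizon, the exact limit for a given Lyapunov stable plant, and the saving under a prescribed random disturbance.
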